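# CONFOUNDED LINEAR MARKOV DECISION PROCESSES: MINIMAX REGRET UP TO A CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study episodic reinforcement learning in which both the reward and the transition law are a $d$-dimensional linear function of the action plus an arbitrary, action-independent confounder. Consider $T$ episodes of $H$ steps, returns in $[0,1]$, and $2\le N\le 2^d$ actions per state. We prove that the minimax regret is $\Theta(H\sqrt{dT\log N})$ once $T$ exceeds a polynomial threshold. The two bounds differ by an absolute constant. Our algorithm runs in polynomial time and needs only the action features and each episode's total reward. If the mean return can be regressed at any polynomial rate, the leading term becomes $\sigma H\sqrt{dT\log N}$, where $\sigma$ is the noise level. This is also optimal, and it does not involve the strength of the confounder. For ordinary linear MDPs with $H\log N\ll d$, our leading term improves on the best published rate, $\tilde O(d\sqrt{HT})$.

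## 1 INTRODUCTION

A recommendation usually explains a small part of what a user does. Anonymous (2027) model this as a linear contextual bandit whose reward contains a large action-independent term. With mean rewards bounded by $M$ and noise level $\sigma$, their algorithm has regret $\tilde O((1+\sigma+M)\,d\sqrt{T\log N})$, while their lower bound is $\Omega(\sigma\sqrt{dT\log N})$. The bounds differ by $\sqrt d$. They also differ in $M$, which is the quantity their method is designed to remove.

The bandit model leaves out a further difficulty. A recommendation changes the user's next state, and that change is also buried under behavior the agent does not control. When this behavior is unrestricted, the value functions and the transition law are nonparametric, so algorithms for linear Markov decision processes (MDPs) do not apply. We therefore ask: *what is the exact cost of learning when confounders dominate both the rewards and the dynamics?*

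**Our contributions.** We give a polynomial-time algorithm, DUEL-PG, with regret $O(H\sqrt{dT\log N})$ plus a term polylogarithmic in $T$ (Theorem 3.1). It places no complexity assumption on either confounder. Given a slowly converging regression algorithm, the leading term is multiplied by $\sigma$ (Theorem 3.3). Both leading terms are optimal up to an absolute constant (Theorem 3.4).

For $H=1$, with i.i.d. contexts and bounded rewards, this closes both gaps in Anonymous (2027). For larger $H$, it shows that confounded dynamics can cost a factor $\sqrt H$, up to logarithms, relative to linear MDPs.

## 2 PRELIMINARIES

Each of $T$ episodes starts from a state $s_1$ drawn independently from an unknown distribution. At step $h\in[H]$ the state $s_h$ lies in a measurable space $\mathcal S_h$, and these spaces are disjoint. The agent chooses $a_h$ from a nonempty *menu* $\mathcal A(s_h)\subset\mathbb R^d$ of at most $N\ge2$ feature vectors. The reward and next state depend on the past only through $(s_h,a_h)$, and

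$$\mathbb E[r_h\mid s,a]=\phi(s)+a^\top\theta_h,\qquad P(\cdot\mid s,a)=\Phi(\cdot\mid s)+a^\top\nu_h(\cdot).\tag{1}$$

Here $\nu_h$ is a vector of signed measures. The confounders are an arbitrary function $\phi$ and an arbitrary signed kernel $\Phi$. All four objects are unknown. Write $G_h=\sum_{k\ge h}r_k$ and $G=G_1$.

**Assumption 2.1 (Boundedness).** Rewards are nonnegative, and $G_h\le1$ from every state. Actions satisfy $\|a\|_2\le1$. For a known $B\ge1$, we have $\|\theta_h\|_2\le B$ and $\|\int f\,d\nu_h\|_2\le B\|f\|_\infty$ for bounded measurable $f$.

**Example 2.2 (Recommendation sessions).** Let $a$ list the topic proportions of an item. With probability $p$ the user responds, picks topic $j$ with probability $a_j$, and moves to a state drawn from a topic-specific law. Otherwise the user follows an arbitrary browsing process. These dynamics satisfy (1).

**Example 2.3 (Known special cases).** Setting $\phi=0$ and $\Phi=0$ gives the linear MDP of Jin et al. (2020). Setting $H=1$ and using features $a\otimes x$ gives the reward model of Anonymous (2027).

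Fix a deterministic optimal policy $\pi^*$, with value functions $V^*$ and $Q^*$. Let $\Delta_h=V^*(s_h)-Q^*(s_h,a_h)$ and $\Delta(\pi)=\mathbb E^\pi\sum_h\Delta_h$. If episode $t$ uses policy $\pi_t$, then
$$\mathrm{Regret}_T=\sum_{t=1}^T\Delta(\pi_t).$$

### 2.1 Related works

Action-independent confounders in bandits were studied by Greenewald et al. (2017) and Krishnamurthy et al. (2018). Kim et al. (2025) obtain $\tilde O(\sqrt{dT\log N})$ for a fixed action set. Modeling only the contrasts between sequential treatments goes back to work of Murphy (2003) and Robins (2004), which concerns estimation rather than exploration.

For linear MDPs with rewards in $[0,1/H]$, He et al. (2023) obtain $\tilde O(d\sqrt{HT})$ plus a polynomial lower-order term. The matching lower bound uses exponentially many actions (Zhou et al., 2021). Recent variance-aware and adversarial bounds remain at least linear in $d$ (Zhao et al., 2026; Levy et al., 2026). Liu et al. (2026) obtain $\mathrm{poly}(d,H)\sqrt T$ regret from total rewards alone. Weisz et al. (2023) and Mhammedi (2024) assume only that every policy has a linear $Q$-function. All of these require linear $Q$-functions, which (1) does not provide.

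The closest analyses use known dynamics or a simulator. With such access, Neu & Olkhovskaya (2021) and Dai et al. (2023) obtain $\sqrt{dT}$-type bounds with linear features. Lancewicki & Mansour (2025) obtain the tabular analogue of our rate, up to logarithms.

We borrow several techniques:

- natural policy gradient (Kakade, 2001), with the estimator's variance fed back as a bonus (Luo et al., 2021);
- backward policy search (Bagnell et al., 2003) and policy covers (Agarwal et al., 2020);
- first-order exploration (Wagenmaker et al., 2022), which we implement with weights modeled on $\ell_1$ Lewis weights (Cohen & Peng, 2015);
- residual regression (Robinson, 1988; Anonymous, 2027).

## 3 CONFOUNDED LINEAR MDP LEARNING

### 3.1 Treatment effect inference through duels

Fix a step $h$ and a Markov policy $\rho$ for the later steps. An *outcome* $Y$ is either a return ($G$ or $G_h$) or a $[0,1]$-valued function of $(s_{h+1},\dots,s_H)$. Let $f(s_{h+1})$ be the conditional mean of the part of $Y$ that accrues after step $h$.

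By (1), the mean of $Y$ given the history and $a_h=a$ is $a^\top w$ plus a term free of $a$. Here $w=\int f\,d\nu_h$, with $\theta_h$ added when $Y$ is a return. We call $w$ the *effect vector* of $(Y,\rho)$. It satisfies $\|w\|_2\le2B$.

A *duel* at step $h$ selects a pair $(a,a')$ and draws a fair sign $\iota$. It plays $a$ if $\iota=1$ and $a'$ otherwise. For any predictor $\hat\mu$ with values in $[0,1]$, put $z=a-a'$ and $y=2\iota\,(Y-\hat\mu(s_h))$. Then

$$\mathbb E[y\mid\text{history},a,a']=z^\top w,\qquad |y|\le2,\qquad |z^\top w|\le1.\tag{2}$$

Both confounders have canceled. We take $\hat\mu=0$ unless stated otherwise. The *ridge fit* to a set of duels is
$$\Sigma=\lambda I+\sum_i z_iz_i^\top,\qquad \hat w=\Sigma^{-1}\sum_i z_iy_i.$$

Define the *width* $\mathrm{wd}_\Sigma(s)=\max_{a,a'\in\mathcal A(s)}\|a-a'\|_{\Sigma^{-1}}$, and let $u_\Sigma=\min\{1,\mathrm{wd}_\Sigma\}$.

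For each menu one can compute, in polynomial time, $d$ pairs whose differences generate every difference $a-a'$ with coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2008; pad with trivial pairs if needed). A *basis duel* selects one of these pairs uniformly. Writing $\mathbb E_z$ for this average, we have

$$u_\Sigma(s)\le 2d\;\mathbb E_z\min\{1,\|z\|_{\Sigma^{-1}}\}.\tag{3}$$

### 3.2 Duel policy gradient

The algorithm first deletes actions until every remaining policy is within $\mathrm{poly}(d,H)/\sqrt T$ of optimal, up to logarithms. Deleting actions preserves (1). Policies, widths and basis duels always refer to the current menus.

The subroutine COVER$(n)$ of Appendix C.1 returns a mixture policy $\pi^c$ such that

$$\mathbb E^\pi f(s_h)\le D_0\big(\mathbb E^{\pi^c}f(s_h)+1/n\big)\quad\text{for all }\pi,\ h,\ f:\mathcal S_h\to[0,1].\tag{4}$$

A *probe* at step $h$ follows $\pi^c$ before $h$, plays a basis duel at $h$, and then follows a specified policy.

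The input includes $\sigma\in(0,1]$ and, optionally, a regression algorithm $\mathcal R$. Without $\mathcal R$ we set $\sigma=1$. Appendix A specifies $\ell,\lambda,\beta,D_0$ and an integer $D=\mathrm{poly}(d,H,1/\sigma,\log(BNT))$.

If $T<D^{84}$, play arbitrarily. Otherwise let $n_*$ be the largest power of $4$ not exceeding $T/D^5$, and set

$$n_0=\Big\lfloor \frac T{D^{44}}\Big\rfloor,\quad m=D^5n_0,\quad \kappa=\frac{D^9}{n_0},\quad \eta=\frac1\sigma\sqrt{\frac{\log N}{dT}},\quad \alpha=\eta m,\quad \bar b=\frac{D^{18}}{\sqrt T}.$$

**Algorithm 1 (DUEL-PG).**

*Localization period.* For $n=1,4,16,\dots,n_*$:

1. Set $\pi^c\leftarrow$ COVER$(n)$.
2. For $h=H,\dots,1$, run $2\ell n$ probes at step $h$, continuing with $\hat\pi$. Compute the ridge fit $(\Sigma_h,\hat w_h)$ for the outcome $G$. On $\mathcal S_h$ set $\hat\pi(s)\in\arg\max_a a^\top\hat w_h$.
3. At each $s\in\mathcal S_h$, keep the actions with $(\hat\pi(s)-a)^\top\hat w_h\le\beta\,\mathrm{wd}_{\Sigma_h}(s)$.

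Then set $\pi^c\leftarrow$ COVER$(n_*)$ on the final menus. If $\mathcal R$ is given, run $\pi^c$ for $n_*$ episodes and fit $\hat\mu$ on each $\mathcal S_h$ from the pairs $(s_h,G_h)$.

*Policy gradient period.* Start from the uniform policy $\rho$ and repeat the following block until time runs out. All probes continue with $\rho$, and each line is carried out for every $h$. Write $x(s,a)=a-\sum_{a'}\rho(a'|s)a'$.

4. Run $n_0$ probes, with ridge matrix $\Sigma_h^0$. Set $\chi^0(s)=\mathbf 1\{\mathrm{wd}_{\Sigma_h^0}(s)^2\le\kappa\}$.
5. Run $m$ episodes of $\rho$, shared by all $h$. Realize each step as a duel between two independent draws from $\rho$. Add $n_0$ new probes, and replace every $z_i$ by $\chi^0(s_i)z_i$. From the step-$h$ duels compute
$$\Sigma_h=D^{-17}\Sigma_h^0+\sum_i z_iz_i^\top,\qquad \hat w_h=\Sigma_h^{-1}\sum_i z_iy_i.$$
Here $y=2\iota G$, or $y=2\iota(G_h-\hat\mu(s_h))$ if $\mathcal R$ is given.
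6. With $\chi(s)=\chi^0(s)\mathbf 1\{\mathrm{wd}_{\Sigma_h}(s)^2\le\kappa\}$, set
$$\hat A(s,a)=\chi(s)\,x(s,a)^\top\hat w_h,\qquad b(s)=72\alpha\sigma^2\chi(s)\sum_a\rho(a|s)\|x(s,a)\|^2_{\Sigma_h^{-1}}.$$
7. Run $n_0$ new probes and compute the ridge fit $(\Sigma_h',\hat w_h')$ for the outcome $\sum_{k>h}b(s_k)/\bar b$. Set $\hat A^b=\bar b\cdot\mathrm{clip}_{[-1,1]}(x^\top\hat w_h')$.
8. Multiply $\rho(a|s)$ by $\exp\{\alpha(\hat A+\hat A^b)(s,a)\}$ and normalize.

Menus and policies are evaluated only at visited states, using the stored matrices and vectors. The number of arithmetic operations is therefore polynomial in $d,H,N,T$, apart from the use of $\mathcal R$.

### 3.3 Regret upper bound of DUEL-PG

Throughout, $C$ denotes an absolute constant.

**Theorem 3.1.** *Under (1) and Assumption 2.1, DUEL-PG without regression satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le C\,H\sqrt{dT\log N}+\mathrm{poly}(d,H,\log(BNT)).$$
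*It observes only the menus and the total reward of each episode.*

Thus the state that drives the confounders may be hidden. If states and individual rewards are visible, regression can do better. Let $\varepsilon_k=r_k+V^*(s_{k+1})-Q^*(s_k,a_k)$, with $V^*(s_{H+1})=0$.

**Assumption 3.2 (Noise and regression).** For all $\pi,h,s$,
$$\mathbb E^\pi\Big[\sum_{k\ge h}\varepsilon_k^2\;\Big|\; s_h=s\Big]\le\sigma^2.$$
Given $n$ independent copies of $(s_h,G_h)$ under any policy $\pi$, the algorithm $\mathcal R$ returns a $[0,1]$-valued estimate of $\mathbb E^\pi[G_h\mid s_h]$. Its expected mean squared error under $\pi$ is at most $\delta(n)$, where $\delta$ is nonincreasing.

**Theorem 3.3.** *If Assumption 3.2 also holds, then for some $L=\mathrm{poly}(d,H,1/\sigma,\log(BNT))$,*
$$\mathbb E[\mathrm{Regret}_T]\le C\,\sigma H\sqrt{dT\log N}+L\big(1+\delta(\lceil T/L\rceil)\sqrt T\big).$$

The last term is $o(\sqrt T)$ whenever $\delta(n)=O(n^{-c})$ for some $c>0$. In particular, consider a confounded bandit with i.i.d. contexts and menus, rewards in $[-M,M]$, and noise variance at most $\sigma^2$. After rescaling, the theorem gives regret $C\sigma\sqrt{dT\log N}+o(\sqrt T)$ for every $M$.

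Both theorems are proved in Appendix C. After localization, a small fraction of the episodes can be spent on probes at negligible cost, so probes can stand in for a simulator. The on-policy episodes serve all $H$ regressions at once. Their estimates are nearly unbiased, and the leading term pays only for their variance, with no confidence radius.

### 3.4 A regret lower bound

**Theorem 3.4.** *Let $2\le N\le2^d$, $T\ge d^2H^2$ and $\sigma\in(0,1]$. Consider the instances of (1) that satisfy Assumption 2.1 with $B=\sqrt d$, and Assumption 3.2 with a constant predictor and $\delta\equiv d^2H^2/T$. Every learner, even one that observes all states and rewards, has*
$$\sup\ \mathbb E[\mathrm{Regret}_T]\ge\frac{\sigma}{64}H\sqrt{dT\log N}$$
*over these instances.*

The proof is in Appendix D. Paying its terminal reward in installments over $H$ further steps gives the same order with per-step rewards of size $O(1/H)$. At $N=2^d$, confounding therefore raises the regret from the $\tilde O(d\sqrt{HT})$ of He et al. (2023) to $\Theta(dH\sqrt T)$.

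## A NOTATION

Write $\|v\|_\Sigma^2=v^\top\Sigma v$. With $C_0$ a sufficiently large absolute integer, set

$$\ell=\lceil C_0\log(2dHBT)\rceil,\quad \lambda=\frac1{4B^2T},\quad J=\big\lceil2dH\log_2(1+T/\sqrt\lambda)\big\rceil+1,\quad K=C_0dJ\ell,$$
$$D_0=96dHJ,\quad D_1=9d^3D_0,\quad \beta_0=1+\sqrt{8d\ell},\quad \beta=6\beta_0H\sqrt{\ell D_1},$$
$$D=\big\lceil\max\{8\beta^2H^2D_1,\ HJ^2K+2H\ell,\ \log N,\ 1/\sigma\}\big\rceil .$$

Every effect vector satisfies $\sqrt\lambda\|w\|_2\le T^{-1/2}$.

We use the *performance difference identity* (Kakade & Langford, 2002). For any reward function, any policy $\pi$ and any Markov policy $\rho$, the value of $\pi$ minus that of $\rho$ equals $\mathbb E^\pi\sum_h[Q^\rho(s_h,a_h)-V^\rho(s_h)]$.

## B CONCLUSION

We have determined the minimax regret of confounded linear MDPs up to a constant, and attained it in polynomial time. The lower-order polynomial has a very large degree, so the algorithm is not a practical proposal. We also require i.i.d. initial states and bounded rewards, which the upper bound of Anonymous (2027) does not. Our lower bound uses confounded dynamics and does not settle the dependence on $H$ for unconfounded linear MDPs with few actions.

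## C DEFERRED PROOFS OF THE REGRET UPPER BOUND

If $T<D^{84}$, the regret is at most $D^{84}$. Assume from now on that $T\ge D^{84}$.

The localization period invokes $O(HT)$ concentration inequalities. Each is applied conditionally on the past and fails with probability at most $2de^{-\ell}$. All of them therefore hold with probability at least $1-1/T$. We work on this event, whose complement contributes at most $1$ to the expected regret.

### C.1 Building a policy cover

COVER$(n)$ maintains matrices $\Lambda_h$, initially $\lambda I$. It also maintains an initially empty list of policies $\pi_i$ with weight functions $\omega_{i,h}$. Write $u=u_{\Lambda_h}$ on $\mathcal S_h$. A *batch* consists of $Kn$ episodes.

**A sweep.** For $h=H,\dots,1$, do the following. For each listed $i$, run a batch of the policy $\pi_{i,h}$ that follows $\pi_i$ before $h$, plays a basis duel at $h$, and follows $\hat\pi$ afterwards. Use the outcome
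$$Y=1-\prod_{k>h}(1-u(s_k)).$$
Summing over these batches, compute
$$\hat\Lambda_h=\lambda I+\frac1K\sum\omega_{i,h}(z)zz^\top,\qquad \hat w_h=\hat\Lambda_h^{-1}\frac1K\sum\omega_{i,h}(z)zy.$$
Let $\hat\pi$ be greedy for $\hat w_h$ on $\mathcal S_h$. At the end, run one batch of $\hat\pi$, with $Y$ defined using $h=0$.

**An interruption.** If any batch has $\sum Y>2dK$, append its policy to the list with weights
$$\omega_k(z)=1\big/\max\{\|z\|_{\Lambda_k^{-1}},\|z\|_{\Lambda_k^{-1}}^2\},\qquad \omega_k(0)=0.$$
For every $k$, add $K^{-1}\sum\mathbb E_z[\omega_k(z)zz^\top]$ to $\Lambda_k$, where the sum runs over the batch's step-$k$ states. Then start a new sweep.

**Output.** When a sweep finishes, return the uniform mixture of the policies run in it.

**Lemma C.1.** *For $n\le n_*$, COVER$(n)$ uses at most $HJ^2Kn$ episodes, and its output satisfies (4).*

*Proof.* **Number of sweeps.** We have $\omega_k(z)\|z\|^2_{\Lambda_k^{-1}}=\min\{1,\|z\|_{\Lambda_k^{-1}}\}$. By (3) and $Y\le\sum_ku(s_k)$, the increments $\Gamma_k$ at an interruption satisfy
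$$\sum_k\mathrm{tr}(\Lambda_k^{-1}\Gamma_k)\ge\frac1{2dK}\sum Y>1.$$
Hence $\prod_k\det\Lambda_k$ at least doubles.

Also $\|\omega_k(z)zz^\top\|_{op}\le2\|\Lambda_k\|_{op}^{1/2}$, so $\|\Lambda_k\|_{op}^{1/2}$ grows by at most $n$. After $j$ interruptions,
$$2^j\le(1+jn/\sqrt\lambda)^{2dH}.$$
Since $Jn\le T$, the value $j=J$ is impossible. There are thus at most $J$ sweeps, each with at most $HJ$ batches.

**Accuracy in the last sweep.** Fix $h$ and drop it from the matrices. Let $\bar\Lambda=\lambda I+n\sum_i\mathbb E^{\pi_{i,h}}[\omega_{i,h}(z)zz^\top]$. Each matrix $\omega_{i,h}(z)zz^\top$ is dominated by the matrix that defined $\omega_{i,h}$, and hence by $\Lambda$. Similarly, $\|\omega_{i,h}(z)z\|_{\Lambda^{-1}}\le1$.

Apply Lemma E.1 to the increments that each batch would produce, whether or not it interrupts. Summing over the actual interruptions gives $\Lambda\preceq2\bar\Lambda+(J\ell/K)\Lambda$. Applying the lemma to the regression batches gives $\hat\Lambda\succeq\bar\Lambda/2-(\ell/K)\Lambda$. Therefore
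$$\bar\Lambda\succeq\Lambda/4,\qquad \hat\Lambda\succeq\Lambda/16.\tag{5}$$

By the scalar case of Lemma E.1, a batch that does not interrupt satisfies
$$Kn\,\mathbb EY\le4dK+2\ell\le6dK.\tag{6}$$

Let $w$ be the effect vector of $(Y,\hat\pi)$. The vectors $\Lambda^{-1/2}\omega z(y-z^\top w)$ are independent and centered, with norm at most $3$. Since $y^2\le4Y$, their expected squared norms sum to at most $24dJK$ by (6). Bernstein's inequality in each coordinate gives
$$\|\hat\Lambda(\hat w-w)\|_{\Lambda^{-1}}\le\frac{\sqrt{48dJK\ell}+2\sqrt d\,\ell}{K}+\frac1{\sqrt T}\le\frac1{32}.$$

If $\Gamma\succeq\Lambda/c$, then Cauchy–Schwarz gives $\|v\|_\Lambda\le c\|\Gamma v\|_{\Lambda^{-1}}$. With (5), this yields $\|\hat w-w\|_\Lambda\le1/2$.

**Every policy has small widths.** Define
$$W^\pi(s)=\mathbb E^\pi\Big[1-\prod_{k\ge h}(1-u(s_k))\;\Big|\;s_h=s\Big],\qquad W^*=\sup_\pi W^\pi.$$
We show $W^{\hat\pi}\ge W^*/2$ by backward induction. If $u(s)=1$, then $W^{\hat\pi}(s)=1$. Otherwise the greedy action loses at most $u(s)/2$ in next-step value, so
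$$W^{\hat\pi}(s)\ge u+(1-u)\Big(\max_aPW^{\hat\pi}(s,a)-\frac u2\Big)\ge\frac u2+\frac{1-u}2\max_aPW^*(s,a)=\frac{W^*(s)}2.$$
Applying (6) to the final batch now gives $\mathbb E^\pi u(s_h)\le\mathbb EW^*(s_1)\le12d/n$ for all $\pi$ and $h$.

**Coverage.** Fix $f:\mathcal S_k\to[0,1]$. For $h<k$, let $w_h^f$ be the effect vector of $(f(s_k),\hat\pi)$. By (2),
$$\bar\Lambda_hw_h^f=\lambda w_h^f+n\sum_i\mathbb E^{\pi_{i,h}}[2\iota\,\omega_{i,h}(z)z\,f(s_k)].$$
Hence (5) gives $\|w_h^f\|_{\Lambda_h}\le1+8n\sum_i\mathbb E^{\pi_{i,h}}f$.

For actions $a,a'$ at $s$, we have $|(a-a')^\top w_h^f|\le u(s)\max\{1,\|w_h^f\|_{\Lambda_h}\}$. The performance difference identity then gives
$$\mathbb E^\pi f\le\mathbb E^{\hat\pi}f+\frac{12dH}n+96d\sum_{h,i}\mathbb E^{\pi_{i,h}}f.$$
The output mixture has at most $HJ$ components, so (4) follows. ∎

**Lemma C.2.** *Suppose (4) holds with parameter $n$. Fix $\chi^0:\mathcal S_h\to\{0,1\}$ and $\Gamma\succ0$. Let $\Sigma\succeq\Gamma+\sum_i\chi^0(s_i)z_iz_i^\top$, where the sum is over $n'\le n$ independent probes at step $h$. Then*
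$$\mathbb E\sup_\pi\mathbb E^\pi[\chi^0(s_h)\,u_\Sigma(s_h)^2]\le D_1/n'.$$

*Proof.* Apply (4), the square of (3), and Lemma E.2. This bounds the left side by $D_0(4d^2\cdot2d/n'+1/n)$. ∎

### C.2 Eliminating actions

**Lemma C.3.** *Suppose $\pi^*(s)$ is available at every state. The localization round with parameter $n$ uses at most $Dn$ episodes and retains $\pi^*(s)$ everywhere. Every policy on the new menus satisfies*
$$\mathbb E^\pi\Big(\sum_h\Delta_h\Big)^2\le D/n.$$

*Proof.* The episode count follows from Lemma C.1. Let $w_h$ and $w_h^*$ be the effect vectors of $(G,\hat\pi)$ and $(G,\pi^*)$, and write $u_h=u_{\Sigma_h}(s_h)$.

Conditionally on the duel pairs, apply Hoeffding's inequality to each coordinate of $\Sigma_h^{-1/2}\sum_i z_i(y_i-z_i^\top w_h)$. This gives $\|\hat w_h-w_h\|_{\Sigma_h}\le\beta_0$.

Split the probes into $2\ell$ groups of size $n$. By Lemma C.2 and Markov's inequality, each group by itself ensures
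$$\sup_\pi\mathbb E^\pi u_h^2\le2D_1/n\tag{7}$$
with probability at least $1/2$. So (7) fails with probability at most $4^{-\ell}$.

Put $F=V^*-V^{\hat\pi}\in[0,1]$. Greediness and the performance difference identity give
$$F(s)\le\beta_0\,\mathbb E^{\pi^*}\Big[\sum_{k\ge h}u_k\;\Big|\;s_h=s\Big].$$
Apply (7) to the policy that switches from $\pi$ to $\pi^*$ at step $h$. By Jensen's inequality, $\mathbb E^\pi F(s_h)^2\le2\beta_0^2H^2D_1/n$ for every $\pi$.

For a duel pair, $z^\top(w_h^*-w_h)=PF(s,a)-PF(s,a')$. Its square is at most $1$, and its mean square under a probe is at most $2\,\mathbb EF(s_{h+1})^2$. The vector $w_h^*-w_h$ is determined before the step-$h$ probes. Lemma E.1 therefore gives
$$\|w_h^*-w_h\|_{\Sigma_h}^2\le1+16\ell\beta_0^2H^2D_1+\ell.$$
It follows that $\|\hat w_h-w_h^*\|_{\Sigma_h}\le\beta$.

Since $\pi^*(s)$ maximizes $a^\top w_h^*$, it passes the test in line 3. Every surviving action has $\Delta_h\le\min\{1,2\beta\,\mathrm{wd}_{\Sigma_h}(s_h)\}\le2\beta u_h$. By (7), the required second moment is at most $8\beta^2H^2D_1/n$. ∎

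Each episode of round $n$ thus has regret at most $\sqrt{4D/n}$. Summing over the rounds, and including the last cover and the fit of $\hat\mu$, localization costs at most
$$CD^{3/2}\sqrt{n_*}\le C\sqrt T/D.\tag{8}$$

From now on all policies use the final menus. Put $\tau^2=D/n_*\le4D^6/T$ and
$$R(s)=\sup_\pi\mathbb E^\pi\Big[\sum_{k\ge h}\Delta_k\;\Big|\;s_h=s\Big].$$
One Markov policy attains this supremum at every state. Switching to it at step $h$ and using Jensen's inequality gives the first bound below. The second holds for the effect vector $w$ of any $(G,\rho)$, because $V^*(s)-R(s)\le Q^\rho(s,a)\le V^*(s)$:
$$\sup_\pi\mathbb E^\pi R(s_h)^2\le\tau^2,\qquad |(a-a')^\top w|\le R(s)\quad\text{for }a,a'\in\mathcal A(s).\tag{9}$$

### C.3 Bounding the residual variance

**Lemma C.4.** *Given its step-$h$ state and pair, each response in line 5 has second moment at most $12(\sigma^2+e_i)$, where $e_i\ge0$. Conditionally on the past before the block, $\mathbb Ee_i\le\bar e_h$. Without regression $\bar e_h=0$. With regression, $\bar e_h$ is determined by the localization period, and*
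$$\mathbb E\bar e_h\le CD\big(\delta(n_*)+D^6/T\big).$$

*Proof.* Without regression, $y^2\le4$ and $\sigma=1$. Otherwise write
$$G_h-\hat\mu(s_h)=\sum_{k\ge h}\varepsilon_k-\sum_{k\ge h}\Delta_k+(V^*-\hat\mu)(s_h).$$
The $\varepsilon_k$ are martingale differences. The first two claims therefore hold with $\bar e_h=\tau^2+\sup_\pi\mathbb E^\pi(V^*-\hat\mu)(s_h)^2$.

Under $\pi^c$, the regression function differs from $V^*$ by $\mathbb E^{\pi^c}[\sum_{k\ge h}\Delta_k\mid s_h]$, whose mean square is at most $\tau^2$. Assumption 3.2 and (4) give
$$\mathbb E\bar e_h\le\tau^2+D_0\big(2\delta(n_*)+2\tau^2+1/n_*\big),$$
which implies the last claim. ∎

### C.4 Progress in one block

Put $\epsilon=1/(D\sqrt T)$. The parameter choices imply
$$\eta\le\frac{D^2}{\sqrt T},\quad \alpha\le\frac{\sqrt T}{D^{37}},\quad \alpha\kappa\le\frac{D^{16}}{\sqrt T},\quad \alpha^2\kappa\le D^{-21},\quad D^{40}\le n_0\le n_*,\quad\kappa\le1.\tag{10}$$
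In particular, $\sum_hb(s_h)\le72H\alpha\kappa\le\bar b$, so line 7 uses a valid outcome.

**Lemma C.5.** *Condition on the past before a block that updates $\rho$ to $\rho'$. Then*
$$\frac1\alpha\,\mathbb E\,\mathbb E^{\pi^*}\sum_h\log\frac{\rho'(a_h|s_h)}{\rho(a_h|s_h)}\ \ge\ \Delta(\rho)-72\eta\sigma^2dH-CH\epsilon-144\eta D^{45}\sum_h\bar e_h.$$

*Proof.* Fix $h$. Let $\mathbb E_*$ average over the block's data and over an independent step-$h$ pair $(s,a)$ generated by $\pi^*$. Let $\mathcal G$ be generated by line 4 and by the step-$h$ states and pairs of line 5. On $\mathcal S_h$, the functions $\chi$ and $b$ are $\mathcal G$-measurable.

Let $w$ be the effect vector of $(G,\rho)$, so that $A=x^\top w$ is the advantage function of $\rho$. Let $A^b$ be the advantage function of $\rho$ for the reward $b$. Decompose $\hat A=\bar A+\xi$, where
$$\bar A=\chi\,x^\top\big(w-D^{-17}\Sigma_h^{-1}\Sigma_h^0w\big),\qquad \xi=\sum_ic_i(y_i-z_i^\top w),\qquad c_i=\chi\,x^\top\Sigma_h^{-1}z_i.$$
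Given $\mathcal G$, the summands of $\xi$ come from different episodes. They are independent, and they are centered by (2).

At the state $s$, define $Z(f)=\alpha^{-1}\log\sum_a\rho(a|s)e^{\alpha f(s,a)}$. This map is convex and $1$-Lipschitz in the maximum norm over actions. Hence
$$\frac1\alpha\log\frac{\rho'}{\rho}\ \ge\ \bar A+\xi+A^b-\frac{Z(3\bar A)+Z(3\xi)+Z(3A^b)}3-2\|\hat A^b-A^b\|_\infty.\tag{11}$$
We bound the terms in turn.

**Bias.** Let $p=\sqrt{\kappa D^{-17}}\,\|w\|_{\Sigma_h^0}$. We have $\Sigma_h\succeq D^{-17}\Sigma_h^0$ and $\chi\|x\|_{\Sigma_h^{-1}}^2\le\kappa$. Together with (9), these give
$$|\bar A-A|\le(1-\chi)R+p,\qquad |\bar A|\le R+p,\qquad \mathbb Ep^2\le\kappa D^{-17}(1/T+n_0\tau^2)\le5\epsilon^2.$$
Moreover $1-\chi\le(u_{\Sigma_h^0}^2+\chi^0u_{\Sigma_h}^2)/\kappa$, so Lemma C.2 gives $\mathbb E_*(1-\chi)\le2D^{-8}$. By Cauchy–Schwarz and (9),
$$\mathbb E_*|\bar A-A|\le\sqrt2\,\tau D^{-4}+\sqrt5\,\epsilon\le C\epsilon.$$

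**Two small curvature terms.** If $f$ has mean zero under $\rho(\cdot|s)$, Hoeffding's lemma gives $Z(3f)/3\le\frac32\alpha\|f\|_\infty^2$. Both $\bar A$ and $A^b$ have mean zero. By (10),
$$\mathbb E_*\frac{Z(3\bar A)+Z(3A^b)}3\le C\alpha(\tau^2+\epsilon^2+\bar b^2)\le C\epsilon.$$

**Estimating the bonus advantage.** Condition on lines 4–6 and on the step-$h$ pairs of line 7. The ridge error in line 7 then has expected $\Sigma_h'$-norm at most $1+2\sqrt d\le3\sqrt d$. Since $|A^b|\le\bar b$, clipping can only reduce the error, and it caps the error at $2\bar b$. Lemma C.2 and (10) give
$$\mathbb E_*\|\hat A^b-A^b\|_\infty\le3\sqrt d\,\bar b\;\mathbb E_*u_{\Sigma_h'}\le3\bar b\sqrt{dD_1/n_0}\le3\epsilon.$$

**Noise.** We have $\sum_ic_i^2\le\chi\|x\|^2_{\Sigma_h^{-1}}\le\kappa$. The mask $\chi^0$ ensures $\|z_i\|^2_{\Sigma_h^{-1}}\le D^{17}\kappa$, so also $c_i^2\le D^{17}\kappa^2$. By (2) and Lemma C.4, the variance $v=\mathbb E[\xi^2\mid\mathcal G]$ satisfies
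$$v\le4\kappa,\qquad v\le12\sigma^2\chi\|x\|^2_{\Sigma_h^{-1}}+12D^{17}\kappa^2\sum_ie_i.$$

By (10), each summand of $3\alpha\xi$ has absolute value at most $9\alpha\sqrt\kappa\le1$, and $9\alpha^2v\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E[e^{3\alpha\xi}\mid\mathcal G]\le e^{9\alpha^2v}\le1+18\alpha^2v.$$
Jensen's inequality gives $\mathbb E[Z(3\xi)/3\mid\mathcal G]\le6\alpha\sum_a\rho(a|s)v(s,a)$. There are at most $2m$ observations, so
$$\mathbb E_*Z(3\xi)/3\le\mathbb E_*b+144\alpha mD^{17}\kappa^2\bar e_h=\mathbb E_*b+144\eta D^{45}\bar e_h.$$

**Changing from $\pi^*$ to $\rho$.** Insert these bounds in (11) and sum over $h$. Apart from the last two error terms in the lemma, what remains is the expectation of
$$\mathbb E^{\pi^*}\sum_h(A+A^b-b)=\Delta(\rho)-\mathbb E^\rho\sum_hb(s_h).$$
This equality holds for every realization of $b$, by the performance difference identity for the rewards $r$ and $b$.

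For independent $a,a'\sim\rho(\cdot|s)$, we have $\mathbb E\|x(s,a)\|^2_{\Sigma_h^{-1}}=\frac12\mathbb E\|a-a'\|^2_{\Sigma_h^{-1}}$. When $\chi(s)=1$, the last squared norm is at most $1$. Apply Lemma E.2 to the $m$ masked on-policy duels to obtain
$$\mathbb E\,\mathbb E^\rho b(s_h)\le36\alpha\sigma^2\cdot\frac{2d}m=72\eta\sigma^2d.$$
This proves the lemma. ∎

### C.5 Putting everything together

*Proof of Theorems 3.1 and 3.3.* Extend the run to $\lceil T/m\rceil$ complete blocks, which can only increase the regret. These blocks contain at most $2T$ on-policy episodes.

Each probe has regret at most $\tau$. The probes therefore cost at most $3Hn_0\lceil T/m\rceil\tau\le12\sqrt T/D$.

Sum Lemma C.5 over the blocks. The initial policy is uniform, so the logarithms telescope to at most $H\log N$. Multiplying by $m$, the expected on-policy regret is at most
$$\frac{H\log N}\eta+144\eta\sigma^2dHT+CHT\epsilon+288\eta TD^{45}\sum_h\mathbb E\bar e_h.$$
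The first two terms sum to $145\,\sigma H\sqrt{dT\log N}$. Since $1/D\le\sigma$, the third term, the probes and (8) together contribute at most $C\sigma H\sqrt T$.

Without regression the last term vanishes, which proves Theorem 3.1. With regression, Lemma C.4 bounds it by $CD^{49}(\delta(n_*)+D^6/T)\sqrt T$. Since $T\ge D^{84}$, Theorem 3.3 follows with $L=D^{84}$. ∎

## D DEFERRED PROOF OF THE REGRET LOWER BOUND

*Proof of Theorem 3.4.* We use Assouad's method, as Anonymous (2027) do. Here the confounder carries the effects of all $H$ actions into a single noisy reward.

**Construction.** Let $k=\lfloor\log_2N\rfloor$, $q=\lfloor d/k\rfloor$, $\epsilon=\frac14\sqrt{q/T}$ and $\gamma=2Hk\epsilon$. The condition on $T$ gives $\gamma\le1/2$.

The state at step $h$ consists of a fresh uniform context $i_h\in[q]$ and a sign $g_h$. The sign $g_1$ is uniform. The menu is $\{e_{i_h}\otimes v/\sqrt k:v\in\{\pm1\}^k\}$, padded with zeros to dimension $d$.

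For unknown $U_{h,i}\in\{\pm1\}^k$, define
$$p_h=\Big(1-\frac1{2H}\Big)g_h+\frac{\langle U_{h,i_h},v_h\rangle}{2Hk}\in[-1,1].$$
For $h<H$ the reward is zero, and $g_{h+1}$ has conditional mean $p_h$. The last reward is $\sigma$ times a Bernoulli variable with mean $(1+\gamma p_H)/2$.

This model satisfies (1) and Assumption 2.1 with $B=\sqrt d$. Put $c_h=(1-\frac1{2H})^{H-h}\in[\frac12,1]$. The optimal action is $v_h=U_{h,i_h}$, and each wrong coordinate costs $\sigma\epsilon c_h$.

Every conditional mean return is within $\sigma\gamma/2$ of $\sigma/2$. The constant predictor $\sigma/2$ therefore has the stated accuracy. Also,
$$\Big|\sum_{j\ge h}\varepsilon_j\Big|\le|G_h-V^*(s_h)|+\sum_{j\ge h}\Delta_j\le\frac{3\sigma}4+\frac\sigma4.$$
So Assumption 3.2 holds.

**Hidden signs.** Suppose first that the learner does not see the signs $g_h$. Given an episode's contexts and actions, $G/\sigma$ is Bernoulli with mean
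$$\frac12+\frac\epsilon2\sum_hc_h\langle U_{h,i_h},v_h\rangle\in\Big[\frac14,\frac34\Big].$$
Flipping one coordinate of $U_{h,i}$ changes this mean by at most $\epsilon$, and only when $i_h=i$. The Kullback–Leibler divergence between the two transcripts is therefore at most $(T/q)(16\epsilon^2/3)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

An action depends only on earlier episodes, the current contexts and the learner's own randomness. Given $i_h=i$, the flipped coordinate is thus chosen wrongly with probability at least $1/4$, on average over the two instances.

Averaging over uniform $U$, the regret is at least
$$THk\cdot\frac14\cdot\frac{\sigma\epsilon}2=\frac{\sigma Hk\sqrt{qT}}{32}\ge\frac\sigma{64}H\sqrt{dT\log N},$$
because $qk\ge d/2$ and $k\ge\frac12\log N$.

**Visible states.** We hide the signs by random relabeling, in the spirit of Krishnamurthy et al. (2016). For each step, partition $[2S]$ uniformly at random into two halves labeled $\pm1$. Replace $g_h$ by a uniform element of its half. Every fixed choice of partitions gives a fully observed instance with the properties verified above.

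Couple this sampling with sampling without replacement from each half. The two differ with probability at most $HT^2/S$. Without replacement, and averaged over the partitions, the observed elements are uniformly random distinct symbols, independent of the signs. A learner that does not see the signs can simulate them. Letting $S\to\infty$ transfers the bound to learners that observe the state. ∎

## E HELPER LEMMAS

**Lemma E.1 (Matrix Chernoff bound).** *Let $\Lambda\succ0$ be fixed, and let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\Lambda$. With probability at least $1-2de^{-\ell}$, their sum $X$ satisfies*
$$\tfrac12\mathbb EX-\ell\Lambda\preceq X\preceq2\,\mathbb EX+\ell\Lambda.$$

*Proof.* By conjugation, assume $\Lambda=I$. For fixed symmetric $A$ and random symmetric $Y$, Lieb's theorem gives $\mathbb E\,\mathrm{tr}\,e^{A+Y}\le\mathrm{tr}\,e^{A+\log\mathbb Ee^Y}$ (Tropp, 2012, Corollary 3.3).

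We have $\log\mathbb Ee^{X_i}\preceq2\,\mathbb EX_i$ and $\log\mathbb Ee^{-X_i}\preceq-\frac12\mathbb EX_i$. Iterating shows that $\mathrm{tr}\,e^{X-2\mathbb EX}$ and $\mathrm{tr}\,e^{\mathbb EX/2-X}$ each have mean at most $d$. Markov's inequality completes the proof. ∎

**Lemma E.2 (Leave-one-out leverage).** *Let $z,z_1,\dots,z_n$ be i.i.d. in $\mathbb R^d$, let $\Gamma\succ0$ be fixed, and let $\Sigma\succeq\Gamma+\sum_iz_iz_i^\top$. Then $\mathbb E\min\{1,\|z\|^2_{\Sigma^{-1}}\}\le2d/n$.*

*Proof.* By monotonicity, assume $\Sigma=\Gamma+\sum_iz_iz_i^\top$. With $t=\|z\|^2_{\Sigma^{-1}}$,
$$\min\{1,t\}\le\frac{2t}{1+t}=2\|z\|^2_{(\Sigma+zz^\top)^{-1}}.$$
The squared $(\Sigma+zz^\top)^{-1}$-norms of the $n+1$ vectors are exchangeable, and they sum to at most $d$. ∎
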